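# Global Learning Dynamics of Deep Self-Supervised Models with Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for self-supervised learning (SSL) usually assume that training finds the optimal embedding, yet non-linear networks can have spurious local minima at every width. We show that constraints on the weights remove them. Consider a tanh network of any depth whose first-layer neurons keep their random initial norms, whose later layers are orthogonal, and whose output scale is large enough. For $n$ generic inputs, embedding dimension $z$ and width at least $(n+z)^2$, the local minima of the network are exactly the parameters whose embedding is a local minimum over all embeddings. This holds for every smooth confining loss, and width $O(nz)$ suffices with one hidden layer. For the spectral contrastive loss, every local minimum is therefore global. We also prove that gradient descent reaches the optimal spectral embedding from almost every initialisation. For generic positive definite similarity matrices this needs only an output bias. For all other matrices it holds after an arbitrarily small, temporary perturbation of the loss. The proofs use neither a linearisation nor an infinite-width limit.

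## 1 Introduction

SSL learns an embedding $u:\mathbb R^d\to\mathbb R^z$ from relations between augmented views of unlabelled data. Its statistical theory describes the minimiser of the loss. For instance, the spectral contrastive loss is minimised by the top eigenvectors of the augmentation graph, and these are provably useful downstream (HaoChen et al. 2021). Whether training a network produces this minimiser is a separate question.

Esser, Mukherjee and Ghoshdastidar (2023) proposed to study it under orthogonality constraints on the weights. They showed that such constraints prevent dimension collapse in two-layer linear networks, and proved convergence to the optimal eigenvector when $z=1$. They reach non-linear networks only through a linear approximation, and leave deep models open.

*We prove that orthogonality constraints, together with fixed neuron norms in the first layer, give a benign landscape and global convergence for non-linear networks of any depth and finite width.* We first recall the losses.

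**Contrastive and non-contrastive losses.** Let the rows of $X\in\mathbb R^{n\times d}$ be all the views $x_1,\dots,x_n$, and let the rows of $F\in\mathbb R^{n\times z}$ be their embeddings. An SSL loss is a function $L(F)$. Our main example is the spectral loss
$$L_A(F)=\|A-FF^\top\|_F^2, \tag{1}$$
where $A$ is a symmetric similarity matrix. It is the loss of HaoChen et al. (2021), up to a fixed rescaling of the rows of $F$ and an additive constant.

The contrastive and non-contrastive losses of Esser et al. (2023) both have the form $\operatorname{Tr}(F^\top CF)$, where the symmetric matrix $C$ records the pairs. Adding the anti-collapse penalty $\beta\|F^\top F-I\|_F^2$ turns them into $\beta L_A$ plus a constant, with $A=I-C/(2\beta)$.

**General losses.** We call $L$ *$B$-confining* if $\langle\nabla L(F),F\rangle>0$ whenever $\|F\|_F>B$. The spectral and squared losses are confining. So are InfoNCE and Barlow Twins, with the usual small constant in their normalisations, once any positive multiple of $\|F\|_F^2$ is added.

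**Contributions.**

- For every confining loss, the constrained network has no local minima beyond those of the loss itself (Theorem 1).
- This fails at every width if the first-layer norms are trainable or all equal (Proposition 1).
- Training converges from every initialisation. From almost every initialisation the limit satisfies $\nabla L(F)=0$, so it is a global minimum when $L$ is convex (Theorem 2).
- For the non-convex loss (1), training recovers the top $z$ eigenvectors from almost every initialisation, provided $A$ is generic and positive definite or the loss is slightly perturbed (Theorem 3).

The appendix contains the proofs.

**Related works.** SSL dynamics are well understood for linear and linearised models (Jing et al. 2022; Tian 2022; Simon et al. 2023). Anil et al. (2024) and Fleissner et al. (2025) study when wide two-layer SSL models remain in the kernel regime. Li, Sonthalia and García Trillos (2023) show that (1) has a benign landscape as a function of $F$, and leave open whether over-parametrised networks inherit it. Proposition 1 and Theorem 1 answer this for tanh networks, negatively without constraints and positively with them.

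In supervised learning, kernel analyses stay close to a random initialisation (Du et al. 2019). Mean-field results such as Chizat and Bach (2018) and Petit et al. (2026) treat convex losses at infinite width and assume that the flow converges. At finite width one can exclude bad valleys (Venturi et al. 2019) or certain non-degenerate bad critical points (Nguyen and Hein 2017). Spurious local minima nevertheless persist at every width (Ding, Li and Sun 2019).

The closest work is Liang, Sun and Srikant (2019). They give each rectified quadratic neuron its own generic regularisation coefficient, and show by a dimension count that every local minimum has zero classification error. Our count over neuron norms follows the same idea. Related uses of genericity appear in Soudry and Carmon (2016) and Boumal et al. (2016), and Lim et al. (2024) freeze random parameters to remove symmetries. Our results also cover fully connected tanh networks of any depth, non-convex losses, saddle points and the dynamics. The use of open maps to transfer local minima is taken from Nouiehed and Razaviyayn (2018) and Levin et al. (2025).

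**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $e_j$ for coordinate vectors. The activation $\phi=\tanh$ acts entrywise, and $\psi(w)=\phi(Xw)\in\mathbb R^n$. We assume $d\ge2$ and $z\le n$. A *second-order point* has zero Riemannian gradient and positive semi-definite Hessian. Every local minimum is one.

## 2 Free Embeddings and Their Naive Extension to Networks

### 2.1 Free Embeddings Have a Benign Landscape

Let $\mathcal F_A$ be the set of global minimisers of (1). The following fact is classical (see Baldi and Hornik 1989; Li et al. 2023). We state it in the form needed later.

**Lemma 1 (Free embeddings).** *Let $F$ be a critical point of $L_A$. Suppose that $\nabla^2L_A(F)[yv^\top,yv^\top]\ge0$ for all $v\in\mathbb R^z$ and all $y\perp\operatorname{range}F$. Then $F\in\mathcal F_A$, and*
$$FF^\top=\sum_{i\le z}\max(\mu_i,0)\,v_iv_i^\top$$
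*for an orthonormal eigenbasis $(v_i)$ of $A$ with eigenvalues $\mu_1\ge\dots\ge\mu_n$.*

In particular, optimal embeddings show no dimension collapse when $A$ has at least $z$ positive eigenvalues.

### 2.2 Width Alone Does Not Preserve It

One might expect a sufficiently wide network to behave like a free embedding. Adapting the construction of Ding et al. (2019) to SSL shows that it need not.

**Proposition 1 (Spurious minima at every width).** *Let $u(x)=W^\top\phi(W_1x)$, $z=1$ and $n\ge(d+1)(d+2)/2$. For almost every $X$ there is a non-empty open set of matrices $A\succ0$ such that, at every width, the network has a local minimum with $\nabla L_A(F)\neq0$. The same holds if all rows of $W_1$ are constrained to have norm one.*

At these minima all neurons coincide. Giving the neurons different norms clearly excludes this configuration. The next section shows that it excludes every other spurious minimum as well.

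## 3 Deep SSL with Orthogonality Constraints

**Definition 1 (Constrained network).** Fix a depth $D\ge1$, a width $h$ and radii $s\in(0,\infty)^h$. Set
$$g_1(x)=\phi(W_1x),\qquad g_l(x)=\phi(W_l\,g_{l-1}(x)),\qquad u(x)=W^\top g(x).$$
Here $g(x)=(g_D(x),\bar g)\in\mathbb R^m$, where $\bar g$ is a fixed and possibly empty vector. The rows $w_j$ of $W_1$ and the later layers satisfy
$$\|w_j\|=s_j\quad(1\le j\le h),\qquad W_l^\top W_l=I_h\quad(2\le l\le D).$$
The hidden weights $\theta=(W_1,\dots,W_D)$ thus range over a compact manifold $\mathcal M$. Let $H(\theta)\in\mathbb R^{n\times m}$ have rows $g(x_i)^\top$, so that $F=H(\theta)W$. All parameters $\Theta=(\theta,W)$ are trained, with one of two heads.

- *Orthogonal head:* $W^\top W=\kappa^2I_z$, and $\mathcal L(\Theta)=L(F)$.
- *Free head with weight decay $\lambda\ge0$:* $W$ is arbitrary, and $\mathcal L(\Theta)=L(F)+\frac\lambda2\|W\|_F^2$.

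The first constraint is weight normalisation (Salimans and Kingma 2016) with frozen gains. A non-zero entry of $\bar g$ gives an output bias. Taking $\bar g=0\in\mathbb R^z$ with the orthogonal head imposes an operator norm constraint, since the first $h$ rows of $W$ can then be any matrix of norm at most $\kappa$.

From now on we assume
$$h\ge(n+z)^2,\qquad\text{or}\qquad D=1\ \text{ and }\ h\ge(n+z)(2z+1). \tag{2}$$

**Theorem 1 (No spurious local minima).** *For almost every $(X,s)$ there is a constant $\gamma>0$, independent of the loss, with the following property. Let $L$ be any $B$-confining $C^2$ loss, and put $\kappa_0=B/\gamma$.*

1. *Take the orthogonal head with $\kappa>\kappa_0$, or the free head with $\lambda=0$. Then $\min\mathcal L=\min L$, and every second-order point of $\mathcal L$ satisfies $\nabla L(F)=0$. Moreover, $\Theta$ is a local minimum of $\mathcal L$ if and only if $F(\Theta)$ is a local minimum of $L$ on $\mathbb R^{n\times z}$.*
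2. *Take the free head with $\lambda>0$. Then every second-order point satisfies $\|W\|\le\kappa_0$ and $\|\nabla L(F)\|\le\lambda\kappa_0/\gamma$.*

**Remark 1 (On the assumptions).** The pair $(X,s)$ is generic with probability one if every view carries independent Gaussian noise and $s$ lists the row norms of a Gaussian initialisation. Proposition 1 shows that genericity of $s$ cannot be dropped. Some lower bound on $\kappa$ is necessary because the features are bounded. The constraints on later layers matter too: for $D\ge3$ and no bias, the unconstrained point $W_2=\dots=W_D=0$, $W=0$ is a second-order point for every loss.

### 3.1 Why the Constraints Remove Spurious Minima

The proof has three steps. First, the features of a neuron move on the surface $\psi(\{\|w\|=s_j\})$, and no subspace can touch many of these surfaces. Call $w\neq0$ *tangent* to a subspace $E\subset\mathbb R^n$ if
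$$\psi(w)\in E\qquad\text{and}\qquad E+D\psi(w)(w^\perp)\neq\mathbb R^n .$$

**Lemma 2 (Few neurons are tangent).** *For almost every $(X,s)$ the following holds. For every $W_1$ with row norms $s$ and every subspace $E$ of dimension $k$, at most $k(n-k)$ rows of $W_1$ are tangent to $E$.*

The lemma covers all weights and all subspaces, including those that training selects. Its proof uses Ax's theorem on the transcendence of exponentials.

Second, orthogonality carries this property through the network, with no loss in width as the depth grows. Write $H'[\eta]$ and $H''[\eta,\eta]$ for the first two derivatives of $H$ along the geodesic with velocity $\eta\in T_\theta\mathcal M$.

**Proposition 2 (Many features can respond).** *Let $(X,s)$ be as in Lemma 2, let $\theta\in\mathcal M$, and let $\rho\ne0$ satisfy $H(\theta)^\top\rho=0$. Then the linear map $K_{\theta,\rho}:\eta\mapsto H'[\eta]^\top\rho$ has rank at least $h-n^2$. If $D=1$, its rank is at least $h-n+1$.*

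Third, moving these features together with the head creates negative curvature. For $R\in\mathbb R^{n\times z}$ and symmetric $\Lambda\in\mathbb R^{z\times z}$, define
$$q(\eta,V)=\langle\Lambda,V^\top V\rangle-2\langle R,H'[\eta]V\rangle-\langle R,H''[\eta,\eta]W\rangle . \tag{3}$$

**Lemma 3 (Negative curvature).** *Let $(X,s)$ be as in Lemma 2. There is $\gamma>0$ such that the following holds for all $\theta,W,R,\Lambda$. If $H^\top R=W\Lambda$ and $\|\Lambda\|\|W\|<\gamma\|R\|$, then $q$ is negative definite on an $nz$-dimensional space of pairs $(\eta,V)$ satisfying*
$$H'[\eta]W+HV=0,\qquad W^\top V+V^\top W=0 . \tag{4}$$

## 4 Learning Dynamics of Non-Linear SSL Models

Fix $(X,s)$ as in Theorem 1 and use the orthogonal head with $\kappa>\kappa_0$. By *training* we mean either Riemannian gradient flow or the iteration
$$\Theta_{t+1}=\Pi\big(\Theta_t-\alpha\operatorname{grad}\mathcal L(\Theta_t)\big), \tag{5}$$
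where $\Pi$ is the nearest-point projection onto the constraints. The step size $\alpha>0$ is any constant below a threshold that does not depend on the initialisation. For $\xi\in\mathbb R^{n\times z}$, write $L^\xi(F)=L(F)+\langle\xi,F\rangle$.

**Theorem 2 (Dynamics for general losses).** *Let $L$ be real analytic and $B$-confining.*

1. *Training converges from every initialisation. From almost every initialisation, the limiting embedding $F_\infty$ satisfies $\nabla L(F_\infty)=0$.*
2. *For almost every $\xi$ such that $L^\xi$ is $B$-confining, training on $L^\xi$ from almost every initialisation ends at a strict local minimum $F_\infty$ of $L^\xi$. The loss converges exponentially fast.*

For (1) we take $B^2=z(\|A\|+1)$. Then $L_A^\xi$ is $B$-confining whenever $\|\xi\|_F\le1$, because
$$\langle\nabla L_A(F),F\rangle\ge4\|F\|_F^2\big(\|F\|_F^2/z-\|A\|\big).$$

**Theorem 3 (Convergence to the optimal representation).** *Let $L=L_A$.*

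1. *For every symmetric $A$, every local minimum of the network has $F\in\mathcal F_A$.*
2. *Suppose the network has an output bias. Let $A=OA_0O^\top$, where $A_0\succ0$ has at least $z$ distinct eigenvalues. For almost every orthogonal $O$, training from almost every initialisation converges to $F_\infty\in\mathcal F_A$. In particular, this holds for almost every $A\succ0$.*
3. *For every symmetric $A$ and $\varepsilon>0$ there is $\delta>0$ such that the following holds for almost every $\xi$ with $\|\xi\|_F<\delta$. From almost every initialisation, training on $L_A^\xi$ ends within distance $\varepsilon$ of $\mathcal F_A$. If $\xi$ is set to zero at any sufficiently late time, the embedding converges to a point of $\mathcal F_A$.*

The orthogonal head can be replaced by weight decay.

**Corollary 1 (Weight decay).** *Use the free head and gradient flow, and let $\varepsilon>0$. For almost every $O$ as in part 2, and for almost every sufficiently small $\xi$ as in part 3, there is $\lambda_0>0$ with the following property. For $0<\lambda<\lambda_0$, the flow converges from almost every initialisation to an embedding within distance $\varepsilon$ of $\mathcal F_A$.*

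**Remark 2 (Beyond the kernel regime).** These results do not assume that the tangent kernel is well conditioned at initialisation, or that the weights stay near their initial values. Under the operator norm constraint or weight decay, the head may start arbitrarily small.

## 5 Conclusion

Orthogonality constraints were introduced into the study of SSL dynamics to prevent collapse in linear models. Together with fixed random neuron norms, they make deep tanh networks inherit the local minima of free embeddings, and they lead gradient descent to the spectral embedding that the statistical theory assumes.

Several limitations remain. The constant $\gamma$ comes from a compactness argument, so we have no explicit bound on $\kappa_0$ or on the training time. The results concern the training views, and Lemma 2 does not cover ReLU. Finally, for a non-generic $A$ and an unperturbed loss, we exclude spurious local minima but not convergence to degenerate saddles.

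## Appendix

Besides Sard's theorem, the proofs use the following published results.

**(F1) O-minimality** (van den Dries and Miller 1994; van den Dries 1998). *Definable* refers to the structure $\mathbb R_{\mathrm{an},\exp}$, which contains every set described by a first-order formula in polynomials and $\exp$.

- A definable set is a finite union of analytic cells, and these can be chosen so that a given definable map is analytic on each.
- A definable family of non-empty sets has a definable selection.
- In a definable family, the parameters with infinite fibre form a definable set.
- Projections do not increase dimension, and those with finite fibres preserve it.

In particular, a definable set is null or has interior, and a null definable subset of $\mathbb R$ is finite.

**(F2) Ax's theorem** (Ax 1971). Let $y_1,\dots,y_\ell\in t\,\mathbb C[[t]]$, with $\ell\ge1$, be linearly independent over $\mathbb Q$. Then $\mathbb C(y_1,\dots,y_\ell,e^{y_1},\dots,e^{y_\ell})$ has transcendence degree at least $\ell+1$ over $\mathbb C$.

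**(F3) Second-order open mapping theorem** (Agrachev and Sachkov 2004, Theorem 20.3). Let $f$ be a smooth map from a manifold to $\mathbb R^N$ whose differential at $p$ has corank $k$. Suppose that for every non-zero $R\perp\operatorname{range}Df(p)$, the Hessian of $-\langle R,f\rangle$ is negative definite on a $k$-dimensional subspace of $\ker Df(p)$. Then $f$ maps neighbourhoods of $p$ onto neighbourhoods of $f(p)$.

**(F4) Łojasiewicz inequality** (see Absil et al. 2005). Let $\mathcal L$ be analytic on an analytic Riemannian manifold. Fix a compact set and a level $\mathcal L_\infty$. There are $c>0$ and $a\in(0,1)$ such that $\|\operatorname{grad}\mathcal L\|\ge c|\mathcal L-\mathcal L_\infty|^a$ at all points of the set where $|\mathcal L-\mathcal L_\infty|$ is small enough.

**(F5) Avoidance of unstable points** (Lee et al. 2019, Theorem 2). Let a $C^1$ self-map of a manifold have an invertible differential everywhere. Then only a null set of orbits converge to fixed points at which the differential has an eigenvalue of modulus greater than one.

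### Proof of Lemma 1

With $S=A-FF^\top$, we have
$$\nabla L_A(F)=-4SF,\qquad \nabla^2L_A(F)[V,V]=2\|FV^\top+VF^\top\|_F^2-4\langle S,VV^\top\rangle. \tag{6}$$
At a critical point, $A$ and $FF^\top$ agree on $\operatorname{range}F$, which is therefore $A$-invariant.

Let $\mu$ be the smallest eigenvalue of $F^\top F$, with unit eigenvector $v$. For a unit vector $y\perp\operatorname{range}F$, the Hessian in direction $yv^\top$ equals $4\mu-4y^\top Ay$. So the eigenvalues of $A$ on $(\operatorname{range}F)^\perp$ are at most $\mu$. Those on $\operatorname{range}F$ are positive and at least $\mu$, and $\mu=0$ if $\operatorname{rank}F<z$. This gives the formula for $FF^\top$.

All matrices of this form have the same loss. A global minimiser exists and is one of them, so all are global minimisers. ∎

### Proof of Proposition 1

Let $w_0=e_1$, and write $x=(t,x')$. Consider the functions of $x$ obtained as derivatives of $\phi(w^\top x)$ in $w$ at $w_0$, of order at most two. They are linearly independent. Indeed, after sorting by monomials in $x'$, it suffices to check the families $\{\phi,t\phi',t^2\phi''\}$, $\{\phi',t\phi''\}$ and $\{\phi''\}$. For these, let $t\to\infty$ and use $\phi''=-2\phi\phi'$.

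There are $(d+1)(d+2)/2\le n$ such functions and they are analytic, so their evaluations at almost every $X$ are independent. Hence there is $\rho\in\mathbb R^n$ such that $\rho^\top\psi(w)$ has value $0$, gradient $0$ and Hessian $-I$ at $w_0$.

Let $F_0=\psi(w_0)$, let $P$ project onto $F_0^\perp$, and set
$$A=F_0F_0^\top+\tfrac12\|F_0\|^2P+\epsilon(\rho F_0^\top+F_0\rho^\top).$$
For small $\epsilon>0$ we have $A\succ0$. By (6), also $\nabla^2L_A(F_0)\succ0$ and $-\nabla L_A(F_0)=4\epsilon\|F_0\|^2\rho$. Thus $(1,w_0)$ is a critical point of the one-neuron objective $L_A(a\psi(w))$. Its Hessian is
$$\nabla^2L_A[\dot F,\dot F]+4\epsilon\|F_0\|^2\|\dot w\|^2,\qquad \dot F=\dot aF_0+D\psi(w_0)\dot w,$$
which is positive definite.

By the implicit function theorem, every nearby $A$ has a nearby critical point $(a_*,w_*)$. Put $F_*=a_*\psi(w_*)$ and $R=-\nabla L_A(F_*)$. By continuity, $a_*>0$, $R\neq0$, and $L_A$ is convex near $F_*$. By criticality and continuity, $R^\top\psi$ has a local maximum of value $0$ at $w_*$.

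Now place all $h$ neurons at $w_*$ with output weights $a_*/h$. At nearby parameters the output weights $a_j$ are positive, so
$$L_A(F)-L_A(F_*)\ge-R^\top(F-F_*)=-\sum_ja_j\,R^\top\psi(w_j)\ge0 .$$
The same argument applies with $w$ restricted to the unit sphere. ∎

### Proof of Lemma 2

No vector is tangent to $\mathbb R^n$, so fix $k<n$. Define
$$\operatorname{Sing}(X,E)=\{w\in\mathbb R^d:\ \psi(w)\in E,\ \ E+\operatorname{range}D\psi(w)\ne\mathbb R^n\}.$$

**Step 1: for almost every $X$, the set $\operatorname{Sing}(X,E)$ is finite for every $E$.**

We have $D\psi(w)=\operatorname{diag}(\phi'(Xw))X$. If $n\le d$ and $X$ has full rank, this map is onto and the set is empty. So let $n>d$.

The set of $X$ violating the claim is definable. Suppose it is not null. By (F1), there is an open set of rank-$d$ matrices $X$ on which we can choose a definable analytic matrix $U(X)\in\mathbb R^{n\times(n-k)}$ of full column rank with $\operatorname{Sing}(X,\ker U(X)^\top)$ infinite.

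Decompose the set of pairs $(X,w)$ with $w\in\operatorname{Sing}(X,\ker U(X)^\top)$ into analytic cells, with the coordinates of $X$ first. Cells whose projection to $X$ is not open cover only a null set of $X$. So some cell has an open projection and infinite fibres. Such a cell is an analytic graph over $X$ and at least one coordinate of $w$. This gives an analytic map
$$w(X,t)\in\operatorname{Sing}(X,\ker U(X)^\top),$$
defined near some $(X_0,0)$ and non-constant in $t$ at $X_0$. In particular,
$$U(X)^\top\phi\big(Xw(X,t)\big)=0 . \tag{7}$$

Write $U=U(X_0)$ and $p(t)=X_0w(X_0,t)$. Consider the field
$$\mathbb K=\mathbb C(e^{2p_1},\dots,e^{2p_n})\subset\mathbb C((t)).$$
It contains $\phi(p_i)$ and $\phi'(p_i)=1-\phi(p_i)^2\neq0$. The matrix $M=U^\top\operatorname{diag}(\phi'(p))X_0$ has entries in $\mathbb K$. Its rank is less than $n-k$ for every $t$, hence also over $\mathbb K$. Choose a non-zero $\beta\in\mathbb K^{n-k}$ with $\beta^\top M=0$. Then $\rho=U\beta$ is non-zero, say $\rho_i\ne0$.

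Differentiate (7) with respect to the entry $X_{il}$ at $X_0$, and multiply by $\beta^\top$. The term containing the derivative of $w$ is $\beta^\top M\,\partial_{il}w=0$. What remains is
$$\beta^\top(\partial_{il}U)^\top\phi(p)+\rho_i\,\phi'(p_i)\,\big(w(X_0,t)\big)_l=0 .$$
So every coordinate of $w(X_0,t)$ lies in $\mathbb K$, and hence so do $p_1,\dots,p_n$.

The series $2(p_j-p_j(0))$ are not all zero, because $X_0$ is injective. Choose a maximal $\mathbb Q$-independent subfamily $y_1,\dots,y_\ell$. Each $e^{2p_j}$ is algebraic over $\mathbb C(e^{y_1},\dots,e^{y_\ell})$, so $\mathbb K$ has transcendence degree at most $\ell$. But $\mathbb K$ contains all $y_j$ and $e^{y_j}$. This contradicts (F2).

**Step 2: for such $X$ and every $E$, the set $\mathcal C(E)$ of norms of vectors tangent to $E$ is finite.**

The set $Z=\psi^{-1}(E)\setminus\operatorname{Sing}(X,E)$ is a smooth manifold, with tangent space $T_w=D\psi(w)^{-1}(E)$ at $w$. Let $w\in Z$ be non-zero. If $T_w\not\subset w^\perp$, then $T_w+w^\perp=\mathbb R^d$, and so
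$$E+D\psi(w)(w^\perp)=E+\operatorname{range}D\psi(w)=\mathbb R^n .$$
Every $w\in Z$ tangent to $E$ is therefore a critical point of $\|w\|^2$ on $Z$. By Sard's theorem and Step 1, $\mathcal C(E)$ is null. It is definable, hence finite.

**Step 3: counting dimensions.**

Let $N=k(n-k)+1$. The definable set
$$\{(E,t_1,\dots,t_N):\ \dim E=k,\ \ t_1,\dots,t_N\in\mathcal C(E)\}$$
has finite fibres over a Grassmannian of dimension $N-1$. Its projection to $\mathbb R^N$ is therefore null. So for almost every $s$, no $N$ coordinates of $s$ lie in a common set $\mathcal C(E)$.

The exceptional pairs $(X,s)$ form a definable set, which is null by Fubini's theorem. Taking the union over $k$ completes the proof. ∎

### Proof of Proposition 2

**One hidden layer.** All $\psi(w_j)$ lie in $E=\rho^\perp$. By Lemma 2, at least $h-n+1$ neurons are not tangent to $E$. For each of them, some $\zeta\perp w_j$ has $\rho^\top D\psi(w_j)\zeta\ne0$. Moving $w_j$ alone then shows that $e_j\in\operatorname{range}K_{\theta,\rho}$.

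**Several hidden layers.** Let $\Psi\in\mathbb R^{n\times h}$ have rows $a_i^\top=g_1(x_i)^\top$, so that its columns are the $\psi(w_j)$. Let $E$ be its column space and $P$ its row space, both of dimension $k$.

Let $J_i$ be the Jacobian at $a_i$ of the map from the first hidden layer to $g$. It is injective, because the $W_l$ are orthogonal and $\phi'>0$. For $y\in\mathbb R^n$ put
$$T(y)=\sum_i\rho_iy_iJ_i .$$
Since $H^\top\rho=\sum_i\rho_i\,g(x_i)$, we find two families of vectors in the range of $K=K_{\theta,\rho}$.

- Moving $w_j$ in a direction $\zeta\perp w_j$ gives $T(D\psi(w_j)\zeta)\,e_j$.
- Replacing $W_2$ by $W_2e^{t\Omega}$, with $\Omega$ skew-symmetric, gives $\sum_i\rho_iJ_i\Omega a_i$. Take $\Omega=cb^\top-bc^\top$ with $c\perp P$. Then $\Omega a_i=(\Psi b)_i\,c$. So we obtain $T(y)c$ for all $y\in E$ and $c\perp P$.

Define
$$\mathcal R=\operatorname{range}K+\operatorname{span}\{T(y)c:\ y\in E,\ c\in P\}.$$
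Its dimension is at most $\operatorname{rank}K+k^2$. For each $j$, it contains $T(y)e_j$ for all $y\in E+D\psi(w_j)(w_j^\perp)$.

All $\psi(w_j)$ lie in $E$. By Lemma 2, the space $E+D\psi(w_j)(w_j^\perp)$ therefore equals $\mathbb R^n$ for at least $h-k(n-k)$ indices $j$. Fix $i$ with $\rho_i\neq0$ and take $y=e_i$. Then $J_ie_j\in\mathcal R$ for all these $j$, and these vectors are linearly independent. Hence
$$\operatorname{rank}K\ge h-k(n-k)-k^2=h-kn\ge h-n^2 .\qquad∎$$

### Proof of Lemma 3

Let $r=2nz+z(z+1)/2$. By (2) and Proposition 2, $K_{\theta,\rho}$ has rank at least $r$ whenever $\rho\neq0$ and $H^\top\rho=0$. Let $\sigma_r$ denote the $r$-th largest singular value. By continuity and compactness,
$$\sigma:=\min_{\theta\in\mathcal M,\ \|\rho\|=1}\ \max\big\{\|H^\top\rho\|,\ \sigma_r(K_{\theta,\rho})\big\}>0 .$$
Choose $c_0>0$ such that the nuclear norm of $H''[\eta,\eta]$ is at most $c_0\|\eta\|^2$ on $\mathcal M$. Set $\gamma=\min\{\sigma,\sigma^2/c_0\}$.

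Let $\theta,W,R,\Lambda$ satisfy the hypotheses, so that $R\ne0$. Choose unit vectors $v,\rho$ with $Rv=\|R\|\rho$. Then
$$\|R\|\,\|H^\top\rho\|=\|W\Lambda v\|<\sigma\|R\| .$$
By the definition of $\sigma$, there is an $r$-dimensional space of directions $\eta$ on which $K=K_{\theta,\rho}$ satisfies $\|K\eta\|\ge\sigma\|\eta\|$.

Since $c_0\|W\|\|\Lambda\|<\sigma^2\|R\|$, we can choose $\tau>0$ with $\tau\|\Lambda\|\le\|R\|$ and $\tau\sigma^2>c_0\|W\|$. For non-zero $\eta$ in the space above, put $V=\tau(K\eta)v^\top$. Then $\langle R,H'[\eta]V\rangle=\tau\|R\|\|K\eta\|^2$, and so
$$
\begin{aligned}
q(\eta,V)&\le\big(\tau^2\|\Lambda\|-2\tau\|R\|\big)\|K\eta\|^2+c_0\|R\|\|W\|\|\eta\|^2\\
&\le\|R\|\big(c_0\|W\|-\tau\sigma^2\big)\|\eta\|^2<0 .
\end{aligned}
$$
These pairs $(\eta,V)$ form a linear space of dimension $r$. The conditions (4) impose at most $nz+z(z+1)/2$ linear equations, which leaves dimension at least $nz$. ∎

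### Proof of Theorem 1

Take $\gamma$ from Lemma 3.

**Step 1: the Hessian.** Let $\Theta$ be a critical point, and put $R=-\nabla L(F)$. Criticality in $W$ means
$$H^\top R=W\Lambda, \tag{8}$$
where $\Lambda=\lambda I$ for the free head and $\Lambda$ is a symmetric Lagrange multiplier for the orthogonal head.

For a tangent direction $(\eta,V)$, let $\dot F=H'[\eta]W+HV$. Then
$$\operatorname{Hess}\mathcal L(\eta,V)=\nabla^2L(F)[\dot F,\dot F]+q(\eta,V). \tag{9}$$
For the free head, this follows by differentiating twice with $W(t)=W+tV$. For the orthogonal head, a feasible curve satisfies $W^\top\ddot W+\ddot W^\top W=-2V^\top V$. Its acceleration therefore contributes
$$-\langle R,H\ddot W\rangle=-\langle\Lambda,W^\top\ddot W\rangle=\langle\Lambda,V^\top V\rangle,$$
which is the first term of (3).

**Step 2: second-order points.** Let $\Theta$ be a second-order point. We first show that $\Lambda\succeq0$, which is clear for the free head. For the orthogonal head, $m>n+z$ gives a unit vector $c$ with $Hc=0$ and $W^\top c=0$. In direction $(0,cv^\top)$, the Hessian (9) equals $v^\top\Lambda v$, so this is non-negative for all $v$.

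By (8), $F^\top R=W^\top W\Lambda$. Taking traces gives $\langle\nabla L(F),F\rangle\le0$, so $\|F\|_F\le B$. Taking norms gives, for either head,
$$\|\Lambda\|\|W\|^2\le B\|R\|. \tag{10}$$
Directions satisfying (4) are tangent and have $\dot F=0$. Since the Hessian is positive semi-definite, Lemma 3 forces
$$\gamma\|R\|\le\|\Lambda\|\|W\|. \tag{11}$$
If $R\ne0$, then (10) and (11) give $\|W\|\le B/\gamma=\kappa_0$. We conclude as follows.

- For the orthogonal head, $\|W\|=\kappa>\kappa_0$, so $R=0$.
- For $\lambda=0$, (11) gives $R=0$ directly.
- For $\lambda>0$, the case $R=0$ implies $W=0$ by (8). So $\|W\|\le\kappa_0$ always holds, and (11) proves part 2.

**Step 3: the network map is open.** Work in the setting of part 1, and let $\Theta$ be any point with $\|F(\Theta)\|_F\le B$. If $DF(\Theta)$ is onto, the map $F$ is open at $\Theta$.

Otherwise, let $R\ne0$ be any matrix orthogonal to the range of $DF(\Theta)$. Then $\Theta$ is a critical point of $-\langle R,F(\cdot)\rangle$. By Step 1, (8) holds and the Hessian of this function is $q$. For the free head, $\Lambda=0$. For the orthogonal head, $\Lambda=F^\top R/\kappa^2$, so
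$$\|\Lambda\|\|W\|\le B\|R\|/\kappa<\gamma\|R\| .$$
In both cases Lemma 3 gives an $nz$-dimensional subspace of $\ker DF(\Theta)$ on which $q$ is negative definite. The corank is at most $nz$, so $F$ is open at $\Theta$ by (F3).

**Step 4: local and global minima.** A local minimum $\Theta$ of $\mathcal L$ has $\|F\|_F\le B$ by Step 2. By Step 3, $F(\Theta)$ is then a local minimum of $L$. The converse follows from continuity.

For the orthogonal head, consider the attained embeddings in the ball $\|F\|_F\le B$. They form a closed set by compactness and a relatively open set by Step 3. The set is non-empty, since it contains the embedding of a minimiser of $\mathcal L$. So the whole ball is attained, and hence it is also attained by the free head. A $B$-confining loss has a global minimiser in this ball, so $\min\mathcal L=\min L$. ∎

### Proof of Theorem 2

**Part 1.** Write $G=\operatorname{grad}\mathcal L$. Along the flow, the loss decreases at rate $\|G\|\|\dot\Theta\|$.

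For (5), uniformly on the compact parameter manifold, the step equals $-\alpha G+O(\alpha^2\|G\|^2)$. For small $\alpha$, it therefore has length at most $2\alpha\|G\|$ and lowers the loss by at least $\frac\alpha2\|G\|^2$.

In both cases the loss decreases to a limit $\mathcal L_\infty$. By (F4) and concavity of $t\mapsto t^{1-a}$, the distance travelled at late times is at most a constant times the decrease of $(\mathcal L-\mathcal L_\infty)^{1-a}$. So the trajectory has finite length and converges to a critical point.

The time-one map of the flow has an invertible differential everywhere. So does the map (5) for small $\alpha$, since it is $C^1$-close to the identity. At a critical point these differentials are $\exp(-\operatorname{Hess}\mathcal L)$ and $I-\alpha\operatorname{Hess}\mathcal L$. By (F5), the limit is a second-order point for almost every initialisation. Theorem 1 then gives $\nabla L(F_\infty)=0$.

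**Part 2.** By Sard's theorem, the critical values of $\Theta\mapsto F(\Theta)$ form a null set. Their image under the smooth map $\nabla L$ is null too, and so is the set of critical values of $\nabla L$. Let $-\xi$ avoid the last two sets. Then every critical point of $L^\xi$ is non-degenerate and is a regular value of the network map.

At a second-order point, Theorem 1 gives $R=-\nabla L^\xi(F)=0$, so $\Lambda=0$ and $q=0$. Since $\dot F$ in (9) is arbitrary, $\nabla^2L^\xi(F)\succeq0$. By non-degeneracy, $\nabla^2L^\xi(F)\succ0$.

Near such a point $DF$ is onto, so for some constants $c_1,c_2$,
$$\mathcal L-\mathcal L_\infty\le c_1\|\nabla L^\xi(F)\|_F^2\le c_2\|G\|^2 .$$
Together with the descent estimates of part 1, this gives exponential convergence. ∎

### Proof of Theorem 3

**Part 1** follows from Theorem 1 and Lemma 1.

**Part 2.** It suffices to show that, for almost every $O$, every second-order point has $F\in\mathcal F_A$. At such a point Theorem 1 gives $\nabla L_A(F)=0$, so (9) becomes
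$$\nabla^2L_A(F)[\dot F,\dot F]\ge0\qquad\text{for all }\dot F\in\operatorname{range}DF(\Theta). \tag{12}$$

*The embedding has rank $z$.* For almost every $O$, the all-ones vector $\mathbf 1$ has a non-zero component in every eigenspace of $A$. It then lies in no $A$-invariant subspace of dimension less than $z$.

Suppose that $Fv=0$ for a unit vector $v$. Then $E=\operatorname{range}F$ is such a subspace, so $\mathbf 1\notin E$. Because of the output bias,
$$\mathbf 1\in\operatorname{range}H=E+H(\ker W^\top).$$
Hence some $c\in\ker W^\top$ has $y=Hc\notin E$. The direction $(0,cv^\top)$ is tangent and gives $\dot F=yv^\top$.

Let $y'\neq0$ be the component of $y$ orthogonal to $E$. The matrix $S=A-FF^\top$ vanishes on $E$, so (6) gives
$$\nabla^2L_A(F)[\dot F,\dot F]=-4y^\top Sy=-4y'^\top Ay'<0 .$$
This contradicts (12).

*The embedding is optimal.* We have $L_A(F)=L_{A_0}(O^\top F)$. Partition the definable set
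$$\{(\Theta,O):\ \nabla L_{A_0}(O^\top F(\Theta))=0\}$$
into finitely many smooth manifolds. By Sard's theorem, almost every $O$ is a regular value of the projection from each of them to the orthogonal group. Fix such an $O$.

For every skew-symmetric $\Omega$, there is then a curve in this set through $(\Theta,O)$ with $\dot O=\Omega O$. Along it, the derivative of $O^\top F$ is $O^\top(\dot F-\Omega F)$. Differentiating the defining equation shows that $\dot F-\Omega F$ lies in the kernel of $\nabla^2L_A(F)$. So (12) gives
$$\nabla^2L_A(F)[\Omega F,\Omega F]\ge0 .$$
Given $v\in\mathbb R^z$ and $y\perp\operatorname{range}F$, take $b=F(F^\top F)^{-1}v$ and $\Omega=yb^\top-by^\top$. Then $\Omega F=yv^\top$, and Lemma 1 yields $F\in\mathcal F_A$.

**Part 3.** For $\|\xi\|_F\le1$, the local minima of $L_A^\xi$ lie in the ball of radius $B$. As $\xi\to0$, they can accumulate only at second-order points of $L_A$, which lie in $\mathcal F_A$ by Lemma 1. So for $\delta$ small enough they all lie at distance less than $\varepsilon$ from $\mathcal F_A$. Theorem 2 gives the first claim.

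The unperturbed objective $L_A(F(\Theta))$ has finitely many critical values, by Sard's theorem and (F1). The smallest is $\min L_A$, by Theorem 1. Decrease $\varepsilon$ so that every embedding within distance $\varepsilon$ of $\mathcal F_A$ has loss below all the other critical values. At all sufficiently late times, the perturbed trajectory lies in this neighbourhood. Unperturbed training from there lowers the loss and converges to a critical point, which must be a global minimum. ∎

### Proof of Corollary 1

The arguments above about second-order points apply unchanged to the free head with $\lambda=0$. For generic $O$, or generic small $\xi$, all second-order points of that objective therefore have embeddings at distance less than $\varepsilon$ from $\mathcal F_A$.

Suppose that along a sequence $\lambda\to0$ there were second-order points at distance at least $\varepsilon$. By Theorem 1 they satisfy $\|W\|\le\kappa_0$, so a subsequence converges. Its limit is a second-order point for $\lambda=0$ at distance at least $\varepsilon$, which is a contradiction.

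Finally, for $\lambda>0$ the objective has compact sublevel sets. As in the proof of Theorem 2, gradient flow then converges to a second-order point from almost every initialisation. ∎
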